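\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,hyperref}

\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian Comparison for t-Product Operators]
{A Gaussian Comparison Theorem for t-Product Operators and Exact Error Horizons for Doubly Noisy Tensor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gordon's comparison theorem is a main source of sharp results for linear systems with a dense Gaussian matrix. We prove a counterpart for a Gaussian $n_1\times n_2\times n_3$ tensor acting by the t-product. It has the same constant as the dense theorem and holds for inputs that depend arbitrarily on the tensor. It applies when $n_1$ and $n_2$ are proportional and $\log n_3=o(n_1)$, and the last condition is necessary. As a consequence, separable strongly convex estimators have the same asymptotic value and error as for a dense matrix, for every fixed target and every fixed pattern of noise and outliers. This gives the exact error horizon of damped robust regression on doubly noisy Gaussian tensor systems. We also prove, in all dimensions, that the output entries are close to Gaussian uniformly over all inputs. For randomized Hadamard transforms, this reduces a $\log^5$ factor of Cherapanamjeri and Nelson to the optimal single logarithm. The proofs combine a transport coupling that reveals the frequencies in order of energy with a complex version of Gordon's inequality.
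\end{abstract}

\maketitle

\section{Introduction}

The t-product of Kilmer and Martin \cite{KM} lets a tensor $\mathcal A\in\R^{n_1\times n_2\times n_3}$ act as a multichannel circular convolution. Its matrix is the block-circulant matrix $\bcirc(\mathcal A)$, which can be applied by the FFT. Ma and Molitor \cite{MM} introduced a randomized Kaczmarz method for the resulting systems. Lee and Choi \cite{LC} studied the doubly noisy case, following the matrix analysis in \cite{BBDLM}. They obtained upper bounds on the error horizon, identified the imbalance between frequencies as a source of noise amplification, and tested a damped method on Gaussian tensors. They also proposed combining damping with robustness to sparse outliers. Quantile methods for such outliers are studied in \cite{Cas}.

This raises the question of how accurately a damped robust method can solve a Gaussian tensor system, and whether the imbalance between frequencies makes it less accurate than on a dense system. For least squares, the system splits into independent Fourier slices. A robust loss or a sparsity penalty acts on the entries, and therefore couples all the frequencies.

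For dense Gaussian matrices, such questions have exact answers. Gordon's theorem \cite{Gor} replaces the matrix by two Gaussian vectors. It gives a one-sided bound for nonconvex problems and the exact asymptotics of convex ones \cite{Sto,TAH}. Robust regression was also solved by other methods \cite{DM,EK}, and many of these results extend to matrices with independent entries \cite{HS,OT}.

Less is known for convolutions. Chaining gives bounds that are uniform over the input, but it loses constants and powers of a logarithm \cite{EYRW,KMR}. Cherapanamjeri and Nelson \cite{CN} proved that a stack of randomized Hadamard transforms has approximately Gaussian output on every input, with a $\log^5$ overhead. Exact asymptotics for structured matrices have been obtained through message passing, using random signs, random permutations or a random signal \cite{DGKZ,DSL,WZF}. Those results follow particular algorithms and do not control every input. We are not aware of an earlier sharp comparison inequality for Gaussian t-product operators.

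There are two obstacles. First, an input concentrated on one frequency involves only $O(n_1)$ Gaussian variables, while there are $n_2n_3$ unknowns. A general input spreads its energy over about $\log n_3$ scales, and estimating the scales separately loses logarithms. Second, the Fourier slices are complex, and the covariance inequality behind Gordon's theorem is false for complex matrices.

We overcome both obstacles and obtain the following results.

\begin{itemize}
\item We show that, for all normalized inputs simultaneously, the empirical law of the output is within Wasserstein distance $C\sqrt{(n_2+\log(2n_1n_3))/n_1}$ of a standard Gaussian (Theorem~\ref{thm:clt} and Corollary~\ref{cor:clt}). The dependence on $n_2$ and $n_3$ is optimal.

\item We prove Gordon's comparison inequality for t-product operators, in a coupling form and with the dense constant (Theorem~\ref{thm:main}). This is the main result. It allows $n_3=e^{o(n_1)}$ and uses no additional randomization.

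\item We deduce the exact asymptotics of separable strongly convex programs (Theorem~\ref{thm:convex}). In particular, two scalar equations determine the error horizon of damped robust regression on doubly noisy systems with outliers (Corollary~\ref{cor:horizon}).
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls the tools we use. Section~\ref{sec:clt} treats the uniform Gaussian approximation, and Section~\ref{sec:main} presents the comparison theorem. Section~\ref{sec:convex} applies it to convex estimators. Section~\ref{sec:con} discusses limitations. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ denotes an operator norm. We write $\avg$ for an arithmetic mean. The lateral slices of a t-product system decouple, so we consider one slice at a time. For $x,y\in\R^{m\times1\times n_3}$, the frontal slices are $x(t)\in\R^m$, $t\in\mathbb Z_{n_3}$, and we use the normalized quantities
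\[
\langle x,y\rangle=\avg_{i,t}x_i(t)y_i(t),\qquad \|x\|^2=\langle x,x\rangle .
\]
The empirical law of the $mn_3$ entries of $x$ is $\mu_x$. The standard normal law on $\R$ is $\gamma$, and $W_2$ is the quadratic Wasserstein distance. A complex array is \emph{standard Gaussian} if all its real and imaginary parts are independent $N(0,1)$ variables. Constants $c,C>0$ may change from line to line. They are absolute in Section~\ref{sec:clt}, and elsewhere they may depend on the fixed bounds in the assumptions.

\subsection{Gaussian t-product operators}

Let $\mathcal A\in\R^{n_1\times n_2\times n_3}$ have independent $N(0,1)$ entries and frontal slices $A(t)$. For $x\in\R^{n_2\times1\times n_3}$, define
\[
(\Phi x)(t)=\frac{(\mathcal Ax)(t)}{\sqrt{n_2n_3}}
=\frac1{\sqrt{n_2n_3}}\sum_{s\in\mathbb Z_{n_3}}A(s)x(t-s),
\qquad \kappa=\sqrt{n_2/n_1}.
\]
If $x$ is fixed and $\|x\|=1$, then every entry of $\Phi x$ has law $\gamma$. The case $n_3=1$ is a dense Gaussian matrix.

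The frequencies are $k\in\{0,\dots,\lfloor n_3/2\rfloor\}$, with characters $\chi_k(t)=e^{2\pi\mathrm ikt/n_3}$. We call $k$ real if $k\in\{0,n_3/2\}$. Put $\nu_k=1$ for real $k$ and $\nu_k=2$ otherwise. Every $x$ has a unique expansion
\[
x(t)=\sum_k\sqrt{n_2\nu_k}\,\re(\chi_k(t)x_k),\qquad \|x\|^2=\sum_k|x_k|^2,
\]
where $x_k\in\C^{n_2}$ is real when $k$ is real. For vectors $z_k\in\C^m$, let $S(z_k)$ be the lateral slice $t\mapsto\sum_k\re(\chi_k(t)z_k)$. Orthogonality of the characters gives
\begin{equation}\label{eq:parseval}
m\|S(z_k)\|^2\le\sum_k\frac{|z_k|^2}{\nu_k},
\qquad
\sqrt{n_2}\,\langle S(z_k),x\rangle=\sum_k\frac{\re(z_k^*x_k)}{\sqrt{\nu_k}},
\end{equation}
with $m=n_2$ in the second formula. By the convolution theorem,
\begin{equation}\label{eq:fourier}
\Phi x=S(G_kx_k),\qquad G_k=\sqrt{\nu_k/n_3}\,\sum_sA(s)\overline{\chi_k(s)}.
\end{equation}
At real frequencies we add an independent Gaussian imaginary part to $G_k$, which does not change $S(G_kx_k)$. The $G_k\in\C^{n_1\times n_2}$ are then independent standard Gaussian matrices. The usual norm bound and Gaussian concentration give
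\begin{equation}\label{eq:norm}
\PP\Bigl\{\max_k\|G_k\|_2>C\sqrt{n_1+n_2+\log n_3}+u\Bigr\}\le e^{-u^2/2},\qquad u\ge0 .
\end{equation}

\subsection{Couplings}

We freely enlarge the probability space by independent uniform variables. Optimal couplings can be chosen measurably in their marginals \cite[Corollary~5.22]{Vil}, so they can be realized conditionally on earlier information. We use Talagrand's inequality \cite{Tal}: for every probability measure $\pi$ on $\R^m$,
\begin{equation}\label{eq:T2}
W_2^2(\pi,\gamma^{\otimes m})\le2\KL(\pi\,|\,\gamma^{\otimes m}).
\end{equation}

\begin{defi}
A random $g\in\R^{m\times1\times n_3}$ is slice-Gaussian if $g(t)\sim N(0,I_m)$ for every $t$. The dependence between different slices is arbitrary.
\end{defi}

The empirical law of $m\ge3$ independent standard normal variables has expected squared $W_2$ distance $O(m^{-1}\log\log m)$ from $\gamma$ \cite{BL}. Since $W_2^2(\cdot,\gamma)$ is convex, every slice-Gaussian $g$ satisfies
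\begin{equation}\label{eq:emp}
\E W_2^2(\mu_g,\gamma)\le C\log(2m)/m .
\end{equation}

\section{Uniform Gaussian Approximation}\label{sec:clt}

A bound that is uniform over all inputs follows from a bound for one input chosen after seeing $\mathcal A$. We describe such an input by a sequence of letters, with the most important letters first.

\subsection{An adapted coupling}

Let $\mathcal W$ be a finite set of words $s=(s_1,\dots,s_L)$, whose $j$th letter takes at most $M_j$ values. To each prefix $(s_1,\dots,s_j)$ attach a priority $a(s_1,\dots,s_j)\in[0,1]$ and a random vector $Z(s_1,\dots,s_j)\in\R^{m_j}$. Assume that, along each fixed word, the priorities are nonincreasing and the vectors are independent and standard Gaussian.

\begin{lemma}\label{lem:adapted}
Let $\sigma\in\mathcal W$ be a random word, depending on the vectors in any way. Write $a_j$ and $Z_j$ for the priority and the vector of its $j$th prefix. There are a filtration $(\mathcal F_j)$ and vectors $Z_j'$ with the following properties.
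\begin{enumerate}
\item The letter $\sigma_j$ is $\mathcal F_j$-measurable, and $Z_j'$ is $\mathcal F_{j+1}$-measurable.
\item Given $\mathcal F_j$, the vector $Z_j'$ is standard Gaussian.
\item $\E\sum_ja_j|Z_j-Z_j'|^2\le2+2\,\E\sum_ja_j(1+\log M_j)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:adapted}. Coupling one conditional law at a time is the method of Marton \cite{Mar} and Talagrand \cite{Tal}. The feature needed here is that each letter is charged only at its own priority, although the priorities depend on the data.

\subsection{A bound in all dimensions}

\begin{theorem}\label{thm:clt}
Let $n_1,n_2,n_3\ge1$. Let $x$ be a random input with $\|x\|=1$, depending on $\mathcal A$ in any way. There is a slice-Gaussian $g\in\R^{n_1\times1\times n_3}$ such that
\[
\E\|\Phi x-g\|^2\le C\,\frac{n_2+\log(2n_1n_3)}{n_1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}. Ordering the coordinates by size and conditioning on the larger ones is also the starting point of \cite{CN}, where the errors of the different scales are then added. In our proof the errors at different frequencies are orthogonal. The coupled sum is a martingale with conditionally Gaussian increments and total variance one, so it is exactly Gaussian. The number of scales therefore does not enter the bound.

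\begin{cor}\label{cor:clt}
Let $D=\sup_{\|x\|=1}W_2(\mu_{\Phi x},\gamma)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
D\le C\sqrt{\frac{n_2+\log(2n_1n_3/\delta)}{n_1}} .
\]
Conversely, $\E D\ge c\sqrt{(n_2+\log n_3)/n_1}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:clt} to a measurable near-maximizer $x$. The inequality $W_2(\mu_{\Phi x},\gamma)\le\|\Phi x-g\|+W_2(\mu_g,\gamma)$ and \eqref{eq:emp} bound $\E D$. By \eqref{eq:parseval}, $D$ is an $n_1^{-1/2}$-Lipschitz function of $(G_k)$. Gaussian concentration gives the tail bound.

For the converse, $W_2(\mu_y,\gamma)$ is at least the absolute value of the mean of $\mu_y$, and also at least $\|y\|-1$. Maximizing the mean over inputs supported on the frequency $0$ gives $\E D\ge c\sqrt{n_2/n_1}$. Next take $x_k=e_1$ at a single nonreal frequency. The resulting values of $2n_1\|\Phi x\|^2$ are independent $\chi^2_{2n_1}$ variables. For $n_3\ge C$, the largest of these values of $\|\Phi x\|$ exceeds $1+c\sqrt{\log n_3/n_1}$ with probability at least $1/2$.
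\end{proof}

The upper bound uses only \eqref{eq:parseval}, the representation $\Phi x=S(G_kx_k)$, and $|\chi_k(t)|=1$. It therefore also holds for the $n_3$ Walsh characters, all of which are real. For $n_2=1$, the operator is then a stack of $n_1$ matrices $HD_i$, where $H$ is the $\pm1$ Hadamard matrix and $D_i$ is a Gaussian diagonal matrix. For one $1$-Lipschitz test function, \cite[Theorem~1.1]{CN} gives uniform accuracy $\varepsilon\in(0,1/2)$ when
\[
n_1\ge C\varepsilon^{-2}\log^5(n_3/\varepsilon)\log(1/\delta).
\]
Corollary~\ref{cor:clt} gives this accuracy for all such functions at once when
\[
n_1\ge C\varepsilon^{-2}\log\bigl(n_3/(\varepsilon\delta)\bigr).
\]
This matches the lower bound of order $\varepsilon^{-2}\log(n_3/\delta)$ in \cite{CN} whenever $1/\varepsilon$ is at most polynomial in $n_3$.

\section{The Comparison Theorem}\label{sec:main}

We now determine the sharp constant in Theorem~\ref{thm:clt} and its dependence on the input. All limits below are taken in the following regime.

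\begin{ass}\label{ass:regime}
We have $n_1,n_2\to\infty$, the ratio $\kappa$ stays bounded away from $0$ and $\infty$, and $\log n_3=o(n_1)$.
\end{ass}

\begin{theorem}[Gaussian comparison for the t-product]\label{thm:main}
Suppose that Assumption~\ref{ass:regime} holds. Let $x$ be a random input with $\|x\|=1$, depending on $\mathcal A$ in any way. There are slice-Gaussian $g\in\R^{n_1\times1\times n_3}$ and $h\in\R^{n_2\times1\times n_3}$ such that
\begin{equation}\label{eq:main}
\E\bigl(\|\Phi x-g\|-\kappa\langle h,x\rangle\bigr)_+\longrightarrow0 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By homogeneity, \eqref{eq:main} says that
\[
\langle z,\Phi x\rangle\ge\|x\|\langle g,z\rangle-\kappa\|z\|\langle h,x\rangle-o_{\PP}(1)\|x\|\|z\|
\quad\text{for all }z .
\]
The first two terms on the right form Gordon's auxiliary process. Since $x$ may be the solution of any optimization problem, no convexity is involved.

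For a law $\mu$ on $\R$, let $w(\mu)$ be the maximum of $\E[XZ]$ over couplings of $X\sim\mu$ and $Z\sim\gamma$.

\begin{cor}\label{cor:main}
Under Assumption~\ref{ass:regime},
\[
\E\sup_{\|x\|=1}\bigl(W_2(\mu_{\Phi x},\gamma)-\kappa\,w(\mu_x)\bigr)_+\longrightarrow0 .
\]
Moreover, $\sup_{\|x\|=1}W_2(\mu_{\Phi x},\gamma)=\kappa+o_{\PP}(1)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to a near-maximizer. Then use \eqref{eq:emp} together with $W_2(\mu_{\Phi x},\gamma)\le\|\Phi x-g\|+W_2(\mu_g,\gamma)$ and $\langle h,x\rangle\le w(\mu_x)+W_2(\mu_h,\gamma)$. In the last assertion, the upper bound follows from $w(\mu_x)\le1$. The lower bound follows from $\|\Phi\|_2\ge\|\re G_0\|_2/\sqrt{n_1}=1+\kappa+o_{\PP}(1)$.
\end{proof}

For dense matrices, the Wasserstein radius $\kappa$ is due to Montanari and Zhou \cite{MZ}.

The condition on $n_3$ cannot be weakened. Indeed, \eqref{eq:main} implies $\|\Phi\|_2\le1+\kappa+o_{\PP}(1)$. A single complex Fourier slice exceeds this norm by $\eta$ with probability $e^{-(I(\eta)+o(1))n_1}$, where $I(\eta)\to0$ as $\eta\to0$ \cite{Joh}. If $\log n_3\ge cn_1$, some frequency therefore exceeds it by a fixed amount.

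\subsection{Complex Fourier slices}

The usual proof of Gordon's theorem compares two covariances. For complex matrices their difference contains a term of the form $\im(u^*u')\im(y^*y')$, which can have either sign. The next lemma removes this term by a random perturbation whose size does not depend on the dimension.

\begin{lemma}\label{lem:phase}
For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ with the following property. On every finite set $U$ of unit vectors in any $\C^d$, there is a centered random function $\theta:U\to\R$ with $\E e^{\theta(u)}\le C_\varepsilon$ for all $u$, such that
\[
\E\sum_{u,u'}|\im(u^*u')|\,\pi_\theta(u)\pi_\theta(u')\le\varepsilon
\]
for every probability measure $\pi$ on $U$. Here $\pi_\theta$ is the probability measure proportional to $e^{\theta}\pi$.
\end{lemma}

The proof is in Appendix~\ref{app:phase}. It uses the Ghirlanda--Guerra identities \cite{GG} and follows the pattern of Talagrand's positivity principle; see \cite[Chapter~3]{Pan}. The conclusion is closely related to Panchenko's theorem that overlap matrices of vector spin glasses become symmetric \cite{Pan2}. We give a direct proof because we need uniformity in $\pi$.

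\begin{lemma}\label{lem:level}
There is a sequence $\varepsilon_N\to0$ with the following property. Let $N=n_1+n_2$ and $L\ge1$. Let $G_1,\dots,G_L\in\C^{n_1\times n_2}$ be independent and standard Gaussian, and let $u_1,\dots,u_L$ be random unit vectors depending on them in any way. There are mutually independent standard Gaussian vectors $g_k\in\C^{n_1}$ and $h_k\in\C^{n_2}$, coupled with these data, such that
\[
\E\sum_{k=1}^L\bigl(|G_ku_k-g_k|-\re(h_k^*u_k)\bigr)_+^2\le\varepsilon_NLN .
\]
\end{lemma}

The proof is in Appendix~\ref{app:level}. This lemma treats all frequencies equally, so it is useful for a group of frequencies with comparable energies. To prove Theorem~\ref{thm:main}, we separate such groups by gaps of small energy and join them with Lemma~\ref{lem:adapted}.

\section{Exact Error Analysis}\label{sec:convex}

\subsection{Separable convex programs}

In this section, $j$ runs over the $n_2n_3$ input entries and $i$ over the $n_1n_3$ output entries. Consider
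\begin{equation}\label{eq:program}
\hat V=\min_x\Bigl\{\avg_jf_j(x_j)+\avg_i\ell_i\bigl((\Phi x)_i\bigr)\Bigr\},
\end{equation}
and let $\hat x$ be the minimizer. The functions may differ from entry to entry. They can therefore encode a target, dense noise and outliers in any fixed arrangement.

\begin{ass}\label{ass:convex}
There are fixed $\lambda,\Lambda>0$ such that the following holds. The functions $f_j(u)-\lambda u^2/2$ and $\ell_i(u)$ are deterministic and convex, and
\[
|f_j(u)|\le b_j|u|+\Lambda u^2,\qquad |\ell_i(u)|\le b_i'|u|+\Lambda u^2,
\]
where $b,b'$ are nonnegative arrays with $\|b\|,\|b'\|\le\Lambda$.
\end{ass}

We write the limiting problem in an $L^2$ form, as is done for dense matrices in \cite{CMW}. Let $Z\sim\gamma$, and let $\xi=(\xi_j(Z))$ and $\zeta=(\zeta_i(Z))$ be arrays of square-integrable functions. Their norms and inner products average over both the index and $Z$. With $\ell_i^*$ the convex conjugate, define
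\[
\mathcal L(\xi,\zeta)=\avg_j\E f_j(\xi_j)-\avg_i\E\ell_i^*(\zeta_i)
+\|\xi\|\langle Z,\zeta\rangle-\kappa\|\zeta\|\langle Z,\xi\rangle .
\]
This function is convex--concave on the half-spaces $\langle Z,\xi\rangle\ge0$ and $\langle Z,\zeta\rangle\ge0$.

\begin{theorem}\label{thm:convex}
Suppose that Assumptions~\ref{ass:regime} and~\ref{ass:convex} hold. Then $\mathcal L$ has a saddle point $(\xi^\star,\zeta^\star)$ on these half-spaces, and $\xi^\star$ is unique. Let $V=\mathcal L(\xi^\star,\zeta^\star)$. For any deterministic array $x^0$ and any deterministic $1$-Lipschitz functions $\varphi_j$, the quantities
\[
\hat V-V,\qquad \|\hat x-x^0\|-\|\xi^\star-x^0\|,\qquad
\avg_j\bigl(\varphi_j(\hat x_j)-\E\varphi_j(\xi_j^\star)\bigr)
\]
tend to zero in probability.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. The function $\mathcal L$ depends only on $\kappa$ and the two lists of functions. It does not depend on how the entries are arranged into tubes. Since a dense $n_1n_3\times n_2n_3$ Gaussian matrix is also covered by the theorem, the tensor problem and the dense problem have the same asymptotic value and error.

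\subsection{Doubly noisy systems with outliers}

Let $\mathcal A,\mathcal G_A,\mathcal G_B$ be independent standard Gaussian tensors, and fix $\delta_A,\delta_B\ge0$. We add outliers to the Gaussian model used in \cite{LC} and rescale its right-hand side:
\[
\tilde{\mathcal A}=\mathcal A+\delta_A\mathcal G_A,\qquad
\tilde{\mathcal B}=\frac{\mathcal A\mathcal X^\star}{\sqrt{n_2n_3}}+\delta_B\mathcal G_B+\mathcal O .
\]
The target $\mathcal X^\star\ne0$ is a deterministic lateral slice with $\|\mathcal X^\star\|$ bounded. The outlier tensor $\mathcal O$ is deterministic and otherwise arbitrary. Fix $\lambda>0$ and a nonconstant, convex, differentiable, Lipschitz loss $\rho$, such as the Huber loss. The damped robust estimator $\hat{\mathcal X}$ minimizes
\[
\avg_i\rho\Bigl(\Bigl(\frac{\tilde{\mathcal A}\mathcal X}{\sqrt{n_2n_3}}-\tilde{\mathcal B}\Bigr)_i\Bigr)+\frac\lambda2\|\mathcal X\|^2 .
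\]
Here the damping is a penalty on $\mathcal X$, whereas the damping in \cite{LC} modifies the row normalization of an iteration.

Put $s=\sqrt{1+\delta_A^2}$ and $\lambda_0=\lambda/s^2$, and define the effective noise
\[
\mathcal N=\frac{(\mathcal A-\tilde{\mathcal A}/s^2)\mathcal X^\star}{\sqrt{n_2n_3}}+\delta_B\mathcal G_B+\mathcal O .
\]
It is independent of $\tilde{\mathcal A}$. The tensor $\mathcal N-\mathcal O$ is a multiple of a slice-Gaussian tensor, with entry variance $\delta_B^2+\delta_A^2\|\mathcal X^\star\|^2/s^2$. Let $\psi_\tau(u)=(u-\operatorname{prox}_{\tau\rho}(u))/\tau$, and let $W$ be a uniformly chosen entry of $\mathcal N$.

\begin{cor}\label{cor:horizon}
Suppose that Assumption~\ref{ass:regime} holds. With expectations taken over $Z$ and $W$ given $\mathcal N$, the equations
\begin{align*}
\kappa^2&=\tau\bigl(\lambda_0+\E\psi_\tau'(\alpha Z-W)\bigr),\\
\kappa^4\alpha^2&=\tau^2\bigl(\kappa^2\,\E\psi_\tau(\alpha Z-W)^2+\lambda_0^2\|\mathcal X^\star\|^2/s^2\bigr)
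\end{align*}
have a unique solution with $\alpha,\tau>0$. For this solution,
\[
\|\hat{\mathcal X}-\mathcal X^\star\|^2
=\frac{\tau^2\,\E\psi_\tau(\alpha Z-W)^2}{\kappa^2s^2}
+\Bigl(\delta_A^2+\frac{\lambda_0\tau}{\kappa^2}\Bigr)^2\frac{\|\mathcal X^\star\|^2}{s^4}+o_{\PP}(1).
\]
\end{cor}

\begin{proof}
Condition on $\mathcal N$. Let $\Phi$ be the operator of $\tilde{\mathcal A}/s$, and substitute $x=s\mathcal X-\mathcal X^\star/s$. Up to an additive constant, we obtain \eqref{eq:program} with
\[
f_j(u)=\lambda_0u^2/2+\lambda_0u\mathcal X_j^\star/s,\qquad
\ell_i(u)=\rho(u-\mathcal N_i)-\rho(-\mathcal N_i).
\]
Assumption~\ref{ass:convex} holds uniformly in $\mathcal N$. As shown in Appendix~\ref{app:convex}, each component of the saddle point is an unconstrained optimizer given the other.

Both components are nonzero. If $\xi^\star=0$, then $\zeta_i^\star=\ell_i'(0)$, so $\langle Z,\zeta^\star\rangle=0$. This forces $\E\xi^\star=-\mathcal X^\star/s$, a contradiction. If $\zeta^\star=0$, then $\xi^\star=-\mathcal X^\star/s$. This forces $\zeta_i^\star=\ell_i'(\|\xi^\star\|Z)$, which is nonzero.

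Set $\alpha=\|\xi^\star\|$, $\beta=\|\zeta^\star\|$, $\sigma=\langle Z,\zeta^\star\rangle/\alpha$ and $\tau=\kappa\langle Z,\xi^\star\rangle/\beta$. The optimality conditions give
\[
\xi_j^\star=\frac{\kappa\beta Z-\lambda_0\mathcal X_j^\star/s}{\lambda_0+\sigma},\qquad
\tau=\frac{\kappa^2}{\lambda_0+\sigma},\qquad
\zeta_i^\star=\psi_\tau(\alpha Z-\mathcal N_i).
\]
Gaussian integration by parts gives $\sigma=\E\psi_\tau'(\alpha Z-W)$, and the two equations follow. Conversely, any positive solution defines a saddle point through these formulas. Since $\xi^\star$ is unique and determines $\alpha$ and $\tau$, the solution is unique. Finally, $s(\hat{\mathcal X}-\mathcal X^\star)=\hat x-\delta_A^2\mathcal X^\star/s$, so Theorem~\ref{thm:convex} with $x^0=\delta_A^2\mathcal X^\star/s$ gives the error.
\end{proof}

The first term of the horizon is a variance term. The second is the combined shrinkage caused by operator noise and damping. The equations are those of dense ridge-regularized robust regression \cite{EK,TAH}, evaluated at the effective noise. No factor measuring the imbalance between frequencies appears.

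\section{Conclusion}\label{sec:con}

We proved that Gaussian t-product operators satisfy Gordon's comparison inequality with the dense constant. In the proportional regime, this holds exactly when the number of channels is much larger than the logarithm of the tube length. Under this condition, the block-circulant structure has no asymptotic effect on the error of separable strongly convex estimators.

The results have limitations. The error term in Theorem~\ref{thm:main} has no explicit rate, because Lemma~\ref{lem:phase} is proved by compactness. The comparison tensors are only slice-Gaussian, which suffices for entrywise objectives but not for arbitrary ones. For nonconvex problems the comparison is one-sided, as it is for dense matrices. Finally, the analysis concerns Gaussian tensors and the minimizers of objectives. It does not cover deterministic blur operators or give convergence rates for a particular Kaczmarz iteration.

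\appendix

\section{Proof of Lemma~\ref{lem:adapted}}\label{app:adapted}

For a fixed prefix $(s_1,\dots,s_j)$ and a Borel set $B$, the probability
\[
\PP\{\sigma_1=s_1,\dots,\sigma_j=s_j,\ (Z_1,\dots,Z_j)\in B\}
\]
is at most the standard Gaussian measure of $B$. Hence $(\sigma_1,Z_1,\dots,\sigma_j,Z_j)$ has a density $p_j\le1$ with respect to the product of counting measures and standard Gaussian measures.

Evaluate this density at the realized point and factor it as $p_j=\prod_{i\le j}q_ir_i$. Here $q_i$ is the conditional probability of the letter $\sigma_i$ given $(\sigma_{<i},Z_{<i})$. The factor $r_i$ is the conditional density of $Z_i$ given $H_i=(\sigma_{\le i},Z_{<i})$. Set $a_0=1$ and $a_{L+1}=0$. Summation by parts gives, almost surely,
\[
\sum_ja_j\log(q_jr_j)=\sum_j(a_j-a_{j+1})\log p_j\le0 .
\]
Since $\log u\le u$ and $a_j\le a_{j-1}$, it follows that
\[
\sum_ja_j\log r_j\le\sum_ja_j\log\frac1{q_j}
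\le\sum_j\Bigl(a_j\log M_j+\frac{a_{j-1}}{M_jq_j}\Bigr).
\]

Given $(\sigma_{<j},Z_{<j})$, the number $a_{j-1}$ is known and $1/q_j$ has mean at most $M_j$. Given $H_j$, the number $a_j$ is known and $\log r_j$ has mean $D_j$, the relative entropy of the conditional law of $Z_j$ with respect to the standard Gaussian law. The negative part of $\log r_j$ has mean at most $1/e$, so we may take expectations term by term. We obtain
\[
\E\sum_ja_jD_j\le1+\E\sum_ja_j(1+\log M_j).
\]

Let $U_1,\dots,U_L$ be independent uniform variables, independent of everything else. Define $Z_j'$ as a function of $(H_j,Z_j,U_j)$ that realizes an optimal coupling of the conditional law of $Z_j$ with the standard Gaussian law. By \eqref{eq:T2}, $\E[|Z_j-Z_j'|^2\mid H_j]\le2D_j$. This proves (3). Let $\mathcal F_j$ be generated by $H_j$ and $U_{<j}$, and let $\mathcal F_{L+1}$ contain all the variables. Conditioning on $U_{<j}$ does not change the law of $(Z_j,U_j)$ given $H_j$. This proves (1) and (2). \qed

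\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We first encode the input. For every orthonormal list of fewer than $n_2$ vectors in $\C^{n_2}$, fix an enumerated $1/2$-net of the unit sphere of its orthogonal complement, with at most $5^{2n_2}$ points. For each frequency $k$, construct an orthonormal basis $v_{k,1},\dots,v_{k,n_2}$ recursively. Let $r_{k,l}$ be the projection of $x_k$ onto the complement of $v_{k,1},\dots,v_{k,l-1}$. Choose a net point $v_{k,l}$ within $1/2$ of $r_{k,l}/|r_{k,l}|$, or any net point if $r_{k,l}=0$. Then $|r_{k,l+1}|\le|r_{k,l}|/2$, and so
\[
x_k=\sum_lc_{k,l}v_{k,l},\qquad |c_{k,l}|\le2^{1-l}|x_k| .
\]

Let $\tau=(n_1n_2n_3)^{-1}$. Round the real and imaginary parts of $c_{k,l}$ toward zero to multiples of $\tau$, obtaining $\tilde c_{k,l}$. Put $\tilde x_k=\sum_l\tilde c_{k,l}v_{k,l}$ and $\Sigma=\sum_{k,l}|\tilde c_{k,l}|^2$. There are at most $n_3$ frequencies, so
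\begin{equation}\label{eq:round}
\sum_k|x_k-\tilde x_k|^2\le2n_2n_3\tau^2,\qquad 0\le1-\Sigma\le3/n_1 .
\end{equation}
Round $|x_k|^2$ up to a positive multiple $\varrho_k$ of $1/n_3$. Give the pair $(k,l)$ the priority $a_{k,l}=2^{-l}\varrho_k$. Then
\begin{equation}\label{eq:prior}
\sum_{k,l}a_{k,l}\le2,\qquad \sum_l\frac{|\tilde c_{k,l}|^2}{a_{k,l}}\le4\quad\text{for every }k .
\end{equation}

List the pairs in order of decreasing priority. For fixed $k$, they appear in order of $l$. The letter of $(k,l)$ records $k$, $\varrho_k$, $\tilde c_{k,l}$ and the index of $v_{k,l}$ in its net. A prefix therefore determines $l$, $v_{k,l}$ and the priority. The alphabet size $M$ satisfies $\log M\le C(n_2+\log(2n_1n_3))$.

Attach the vector $Z_{k,l}=G_kv_{k,l}$. Along a fixed word these vectors are independent and standard Gaussian, because the $v_{k,l}$ are orthonormal for each $k$. Lemma~\ref{lem:adapted} provides vectors $Z_{k,l}'$. Put $z_k=\sum_l\tilde c_{k,l}Z_{k,l}'$. The Cauchy--Schwarz inequality and \eqref{eq:prior} give
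\begin{equation}\label{eq:clterr}
\E\sum_k|G_k\tilde x_k-z_k|^2\le4\,\E\sum_{k,l}a_{k,l}|Z_{k,l}-Z_{k,l}'|^2\le C(1+\log M).
\end{equation}

With an independent $Z_0\sim N(0,I_{n_1})$, define
\[
g(t)=\sum_{k,l}\re\bigl(\chi_k(t)\tilde c_{k,l}Z_{k,l}'\bigr)+\sqrt{1-\Sigma}\,Z_0 .
\]
Fix $t$ and add the terms in the order of the word, with the $Z_0$ term last. Given $\mathcal F_j$, the $j$th term $\Delta_j$ has law $N(0,s_j^2I_{n_1})$, where $s_j$ is $\mathcal F_j$-measurable and $\sum_js_j^2=1$. For each $\omega\in\R^{n_1}$, the partial products of $\exp(\mathrm i\,\omega^{\top}\Delta_j+s_j^2|\omega|^2/2)$ form a bounded martingale of mean one. Hence $\E\exp(\mathrm i\,\omega^{\top}g(t))=e^{-|\omega|^2/2}$, and $g$ is slice-Gaussian.

Finally, \eqref{eq:parseval} and \eqref{eq:fourier} give
\[
n_1\E\|\Phi x-g\|^2\le3\,\E\sum_k|G_k(x_k-\tilde x_k)|^2+3\,\E\sum_k|G_k\tilde x_k-z_k|^2+3n_1\E(1-\Sigma).
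\]
The first and last terms are bounded by a constant, by \eqref{eq:round} and $\E\sum_k|G_k|^2\le2n_1n_2n_3$. The middle term is bounded by \eqref{eq:clterr}. \qed

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

Write $R(u,u')=\re(u^*u')$ and $J(u,u')=\im(u^*u')$. In real coordinates, $J(u,u')=u^{\top}\mathsf Ju'$ for an orthogonal antisymmetric matrix $\mathsf J$.

\subsection{A clique bound}
For each $\eta>0$, a family of unit vectors with pairwise $|J|>\eta$ has size at most a constant $k(\eta)$, in every dimension. To see this, orient each pair by the sign of $J$. A tournament on $2^{r-1}$ vertices contains a transitive subtournament on $r$ vertices. This gives $u^1,\dots,u^r$ with $J(u^i,u^j)>\eta$ for $i<j$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Thus
\[
c\eta r\log r\le\sum_{i\ne j}\frac{J(u^i,u^j)}{j-i}\le\pi r ,
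\]
which bounds $r$ in terms of $\eta$.

\subsection{The perturbation}
For $p\ge1$, the matrix $\mathsf J^{\otimes2p}$ is symmetric and orthogonal. The kernels $R^{2p}\pm J^{2p}$ are therefore positive semidefinite, and they equal one on the diagonal. Enumerate them as $K_1,K_2,\dots$, and let $H_j$ be independent centered Gaussian functions on $U$ with covariances $K_j$. For $T\ge1$, set
\[
\theta=\sum_js_jH_j,
\]
where the $s_j$ are independent and uniform on $[2^{-j}T,2^{1-j}T]$. Then $\theta$ is centered and $\E e^{\theta(u)}\le e^{T^2}$. We show that a sufficiently large $T=T(\varepsilon)$ works.

In the rest of this appendix, $[\,\cdot\,]$ denotes the average over independent samples $u^1,u^2,\dots$ from $\pi_\theta$. The symbol $\E$ averages over the $H_j$ only, and $\E_s$ averages over $s$. We claim that
\begin{equation}\label{eq:selfavg}
e_j(s):=s_j^{-1}\E\bigl[\,|H_j-\E[H_j]|\,\bigr]
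\quad\text{satisfies}\quad \E_se_j(s)\le C_jT^{-1/2},
\end{equation}
where $C_j$ depends only on $j$.

Regard $F=\log\sum_u\pi(u)e^{\theta(u)}$ as a convex function of $s_j$, and put $\bar F=\E F$. Then $F'=[H_j]$ and $F''=[(H_j-[H_j])^2]$. Gaussian integration by parts gives $\bar F'=s_j(1-\E[K_j(u^1,u^2)])$, so $|\bar F'|\le|s_j|$. Integrating $\bar F''$ over the range of $s_j$ yields $\E_s\E[(H_j-[H_j])^2]\le C$. The Gaussian Poincar\'e inequality gives $\E|F-\bar F|\le CT$ whenever $|s_j|\le2T$. By convexity,
\[
|F'-\bar F'|(s_j)\le\bar F'(s_j+\delta)-\bar F'(s_j-\delta)
+\frac1\delta\sum_{v\in\{-\delta,0,\delta\}}|F-\bar F|(s_j+v).
\]
For $\delta=\sqrt T$, the average of the right side is at most $C_j(\delta+T/\delta)=2C_j\sqrt T$. This proves \eqref{eq:selfavg}.

Let $f$ be a function of $u^1,\dots,u^r$ with $|f|\le1$. Integration by parts gives
\[
\E[fH_j(u^1)]=s_j\E\Bigl[f\Bigl(\sum_{l=1}^rK_j(u^1,u^l)-rK_j(u^1,u^{r+1})\Bigr)\Bigr].
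\]
Comparing this with $\E[f]\,\E[H_j]$, we obtain
\begin{equation}\label{eq:GG}
\Bigl|r\E[fK_j(u^1,u^{r+1})]-\E[f]\,\E[K_j(u^1,u^2)]-\sum_{l=2}^r\E[fK_j(u^1,u^l)]\Bigr|\le e_j(s).
\end{equation}

\subsection{The limiting array}
Suppose that no $T$ works. Then there are $T\to\infty$ and corresponding $U,\pi$ with $\E_s\E[|J(u^1,u^2)|]>\varepsilon$. The values of $s$ with $\E[|J(u^1,u^2)|]\ge\varepsilon/2$ have probability at least $\varepsilon/2$. By \eqref{eq:selfavg}, $\sum_j2^{-j}\min(1,e_j(s))\to0$ in probability. We may therefore choose such values of $s$ with $e_j(s)\to0$ for every $j$.

Along a subsequence, the array $(J(u^l,u^{l'}))_{l,l'\ge1}$ converges in law to an array $(J_{ll'})$ whose law is invariant under relabeling. Subtracting the two instances of \eqref{eq:GG} for $R^{2p}\pm J^{2p}$ and passing to the limit gives
\[
r\,\E f\phi(|J_{1,r+1}|)=\E f\;\E\phi(|J_{12}|)+\sum_{l=2}^r\E f\phi(|J_{1l}|)
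\]
for $\phi(v)=v^{2p}$ and continuous functions $f$ of $(J_{ll'})_{l,l'\le r}$. The identity is trivial for constant $\phi$. Even polynomials are dense in $C[0,1]$, so it is an identity of measures and extends to bounded measurable $f$ and $\phi$.

Call $l$ and $l'$ adjacent if $|J_{ll'}|>\varepsilon/4$. The probability $a$ that $1$ and $2$ are adjacent is at least $\varepsilon/4$. Let $P_r$ be the probability that $1$ is adjacent to all of $2,\dots,r$. The identity gives
\[
P_{r+1}=\frac{r-1+a}{r}\,P_r ,
\]
so $rP_r\ge c(a)r^a\to\infty$. On the other hand, $rP_r$ is the expected number of vertices in $\{1,\dots,r\}$ that are adjacent to all the others. These vertices form a clique. The clique bound passes to the limit because adjacency is an open condition. Hence $rP_r\le k(\varepsilon/4)$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

Let $d_k=(|G_ku_k-g_k|-\re(h_k^*u_k))_+$. For any coupling, $d_k\le\|G_k\|_2+|g_k|+|h_k|$, so $\E d_k^3\le CN^{3/2}$. By the Cauchy--Schwarz inequality, it suffices to prove the following. For each $\varepsilon\in(0,1/2)$ and all $N\ge N_0(\varepsilon)$, some coupling satisfies $\E\sum_kd_k\le C\varepsilon L\sqrt N$.

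\subsection{Reduction to a min--max comparison}
Take an $\varepsilon$-net $U$ of the unit sphere of $\C^{n_2}$ and an $\varepsilon$-net $Y$ of the unit ball of $\C^{n_1}$. Also take an $\varepsilon\sqrt N$-net $B$ of the ball of radius $C\sqrt N$ in $\C^{n_1}$. Each can be chosen with logarithmic size at most $CN\log(1/\varepsilon)$. Round $u_k$ to $\hat u_k\in U$, and round $G_k\hat u_k$ to $\hat z_k\in B$. This defines a random element $\hat s$ of the finite set $\mathcal S=(U\times B)^L$. For $s=(u_k,z_k)_k\in\mathcal S$, put
\[
c_0(s)=\sum_k|G_ku_k-z_k|,\qquad
c_1(s)=\sum_k\bigl(|g_k-z_k|-\re(h_k^*u_k)\bigr)_+ .
\]
For large $N$, the Gaussian norm bound gives $\E c_0(\hat s)\le2\varepsilon L\sqrt N$. Also, $\E\sum_kd_k\le\E c_1(\hat s)+C\varepsilon L\sqrt N$.

By Kantorovich duality \cite[Theorem~5.10]{Vil}, the least value of $\E c_1(\hat s)$ over couplings of $\hat s$ with $(g_k,h_k)_k$ is
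\[
\sup_{\psi:\mathcal S\to\R}\Bigl\{\E\psi(\hat s)+\E\min_s\bigl(c_1(s)-\psi(s)\bigr)\Bigr\}.
\]
With $c_0$ in place of $c_1$, the expression in braces is at most $\E c_0(\hat s)$. It thus remains to show, for every $\psi$, that
\begin{equation}\label{eq:minmax}
\E\min_s(c_1-\psi)\le\E\min_s(c_0-\psi)+C\varepsilon L\sqrt N .
\end{equation}

\subsection{Interpolation}
Take $G_k$, $g_k$, $h_k$ and scalars $\omega_k\sim\gamma$ to be independent. For $s\in\mathcal S$ and $y\in Y^L$, define
\begin{align*}
X_1(s,y)&=\sum_k\bigl(\re(y_k^*G_ku_k)+|y_k|\omega_k\bigr),\\
X_0(s,y)&=\sum_k\bigl(\re(y_k^*g_k)-|y_k|\re(h_k^*u_k)\bigr),\\
H_t(s,y)&=\sqrt t\,X_1+\sqrt{1-t}\,X_0-\sum_k\re(y_k^*z_k)-\psi(s).
\end{align*}
Up to $C\varepsilon L\sqrt N+L$, the quantity $\E\min_s\max_yH_t$ equals $\E\min_s(c_1-\psi)$ at $t=0$ and $\E\min_s(c_0-\psi)$ at $t=1$.

For two points $(s,y)$ and $(s',y')$, put $q_k=u_k^*u_k'$ and $p_k=y_k^*y_k'$. The covariance of $X_1$ minus that of $X_0$ is
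\[
\Delta=\sum_k\Bigl((|y_k||y_k'|-\re p_k)(1-\re q_k)+\im p_k\,\im q_k\Bigr).
\]
It vanishes when $s=s'$, and it is always at least $-\sum_k|\im q_k|$.

Set $\beta=\varepsilon^{-1}\log(1/\varepsilon)\sqrt N$ and $\varepsilon'=\varepsilon^2/\log(1/\varepsilon)$. Let $\theta_1,\dots,\theta_L$ be independent copies of the function in Lemma~\ref{lem:phase} with accuracy $\varepsilon'$. Define
\[
\phi(t)=-\frac1\beta\,\E\log\sum_se^{\sum_k\theta_k(u_k)}\Bigl(\sum_ye^{\beta H_t(s,y)}\Bigr)^{-1}.
\]
By Jensen's inequality in both directions, inserting the $\theta_k$ changes the expected logarithm by an amount between $0$ and $L\log C_{\varepsilon'}$. Hence, for $N\ge N_0(\varepsilon)$,
\[
\Bigl|\phi(t)-\E\min_s\max_yH_t\Bigr|
\le\frac{CLN\log(1/\varepsilon)+L\log C_{\varepsilon'}}{\beta}\le C\varepsilon L\sqrt N .
\]

Sample $s$ with probability proportional to its summand in $\phi$. Given $s$, sample $y$ with probability proportional to $e^{\beta H_t(s,y)}$. Let $P(s,y)$ be the resulting weights. For $s\ne s'$, the mixed derivative of the integrand of $\phi$ with respect to $H_t(s,y)$ and $H_t(s',y')$ is $\beta P(s,y)P(s',y')$. Since $\Delta=0$ for $s=s'$, Gaussian integration by parts gives
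\[
\phi'(t)=\frac\beta2\,\E\sum P(s,y)P(s',y')\,\Delta
\ge-\frac\beta2\sum_k\E\sum P(s,y)P(s',y')\,|\im q_k| .
\]

Fix $k$ and condition on everything except $\theta_k$. The marginal law of $u_k$ under $P$ then has the form $\pi_{\theta_k}$ for a fixed $\pi$. Lemma~\ref{lem:phase} yields $\phi'(t)\ge-\beta L\varepsilon'/2=-\varepsilon L\sqrt N/2$. Integrating over $t$ proves \eqref{eq:minmax}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $N=n_1+n_2$, and fix $\eta\in(0,1)$ and integers $P,Q\ge2$. Write $x_k=w_ku_k$ with $w_k\ge0$ and $|u_k|=1$, so that $\sum_kw_k^2=1$. Round $u_k$ to a point $\hat u_k$ in a fixed $\eta$-net of the unit sphere with at most $(3/\eta)^{2n_2}$ points.

\subsection{Separating the scales}
Rank the frequencies so that $w_{(1)}\ge w_{(2)}\ge\cdots$. Divide the ranks into bands $[Q^b,Q^{b+1})$, $b\ge0$. For some residue class of $b$ modulo $P$, the expected sum of $w_k^2$ over its bands is at most $1/P$. Discard these bands. Call each maximal run of remaining bands a level.

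The ranks in each level are deterministic. Let $R_l$ be the first rank of level $l$, and let $K_l$ be its random list of frequencies. Then $|K_l|\le Q^PR_l$. Because of the discarded bands, all earlier levels together contain at most $R_l/Q$ frequencies.

Round $w_{(R_l)}^2$ up to a multiple $a_l$ of $1/n_3$. The $a_l$ are nonincreasing, and $w_k^2\le a_l\le1$ for $k\in K_l$. With $R_0=0$, we have $R_l\ge2R_{l-1}$ and $R_l\le n_3$. Therefore
\begin{equation}\label{eq:levels}
\sum_lR_la_l\le2\sum_l(R_l-R_{l-1})w_{(R_l)}^2+\sum_l\frac{R_l}{n_3}\le4 .
\end{equation}

\subsection{Coupling the levels}
The $l$th letter records $K_l$, $a_l$ and the directions $(\hat u_k)_{k\in K_{l-1}}$ of the \emph{previous} level. Its priority is $a_l$, and its Gaussian vector is $(G_k)_{k\in K_l}$. Along a fixed word these vectors are independent, since the lists are disjoint. The alphabet sizes satisfy
\[
\log M_l\le2Q^PR_l\log(2n_3)+2n_2(R_l/Q)\log(3/\eta).
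\]
Lemma~\ref{lem:adapted} gives matrices $(G_k')_{k\in K_l}$ that are independent and standard Gaussian given $\mathcal F_l$. By \eqref{eq:levels},
\begin{equation}\label{eq:err1}
\E\sum_l\sum_{k\in K_l}w_k^2|G_k-G_k'|^2\le CQ^P\log(2n_3)+\frac{CN\log(3/\eta)}{Q}.
\end{equation}

Conditionally on $\mathcal F_l$, apply Lemma~\ref{lem:level} to $(G_k',\hat u_k)_{k\in K_l}$. Realize the vectors $(g_k,h_k)_{k\in K_l}$ as a function of $\mathcal F_l$-measurable data, of $(G_k',\hat u_k)_{k\in K_l}$, and of a fresh uniform variable $U_l'$. Since $a_l$ is $\mathcal F_l$-measurable, \eqref{eq:levels} gives
\begin{equation}\label{eq:err2}
\E\sum_l\sum_{k\in K_l}w_k^2\bigl(|G_k'\hat u_k-g_k|-\re(h_k^*\hat u_k)\bigr)_+^2\le4Q^P\varepsilon_NN .
\end{equation}
Assign fresh standard Gaussian vectors $g_k,h_k$ to the discarded frequencies.

We claim that the complete family $(g_k,h_k)_k$, indexed by frequency, is standard Gaussian. Enlarge $\mathcal F_l$ by $U_{<l}'$. This does not change the conditional laws used above. The vectors of level $l$ are measurable with respect to the enlarged $\mathcal F_{l+1}$, because the next letter records their directions $\hat u_k$. Thus each $K_l$ is known before its vectors are drawn, and those vectors are conditionally standard Gaussian.

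Treat the discarded frequencies as a final level. For deterministic $\omega_k\in\R^{2N}$, multiply the factors $\exp(\mathrm i\,\omega_k^{\top}(g_k,h_k)+|\omega_k|^2/2)$ level by level. The partial products form a bounded martingale of mean one, and every frequency occurs exactly once. This identifies the joint characteristic function and proves the claim.

\subsection{The total error}
Define
\[
e_k=w_k\bigl(|G_ku_k-g_k|-\re(h_k^*u_k)\bigr)_+,\qquad
\Gamma=\max_k\bigl(\|G_k\|_2+|g_k|+|h_k|\bigr).
\]
By \eqref{eq:norm} and Assumption~\ref{ass:regime}, $\E\Gamma^2\le CN$. A discarded frequency has $e_k\le w_k\Gamma$. Every other frequency has
\[
e_k\le w_k\Bigl(\eta\Gamma+|G_k-G_k'|+\bigl(|G_k'\hat u_k-g_k|-\re(h_k^*\hat u_k)\bigr)_+\Bigr).
\]
With $|e|^2=\sum_ke_k^2$, the Cauchy--Schwarz inequality, \eqref{eq:err1} and \eqref{eq:err2} give
\[
\frac{\E|e|}{\sqrt N}\le C\Biggl(\frac1{\sqrt P}+\eta+\sqrt{\frac{\log(3/\eta)}{Q}}
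+\sqrt{Q^P\Bigl(\frac{\log(2n_3)}{N}+\varepsilon_N\Bigr)}\Biggr).
\]
Choose $P$ large and $\eta$ small, and then choose $Q$ large. For these fixed values, the last term tends to zero. A diagonal choice of the parameters therefore gives $\E|e|=o(\sqrt N)$.

\subsection{Returning to the entries}
Let $c_k=\re(h_k^*x_k)/\sqrt{\nu_k}$. Choose a real unit vector $(v_k)$ with $\sum_kv_kc_k=(\sum_kc_k^2)^{1/2}$. The definition of $e_k$ gives $|G_kx_k-w_kg_k|\le\sqrt{\nu_k}\,|c_k|+e_k$. Using both parts of \eqref{eq:parseval}, we obtain
\[
\sqrt{n_1}\,\|\Phi x-S(w_kg_k)\|\le\sum_kv_kc_k+|e|
=\sqrt{n_2}\,\langle S(v_kh_k),x\rangle+|e| .
\]
By \eqref{eq:fourier}, $S(w_kg_k)$ is the output of a Gaussian $n_1\times1\times n_3$ operator on a random unit input. Likewise, $S(v_kh_k)$ is such an output for an $n_2\times1\times n_3$ operator. Theorem~\ref{thm:clt} gives slice-Gaussian $g$ and $h$ with $\E\|S(w_kg_k)-g\|^2\to0$ and $\E\|S(v_kh_k)-h\|^2\to0$. Substituting them and dividing by $\sqrt{n_1}$ proves \eqref{eq:main}. \qed

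\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Write $F$ and $L^*$ for the averages of the $f_j$ and the $\ell_i^*$. For $L^2$ arguments, these averages include the expectation. Assumption~\ref{ass:convex} implies
\begin{equation}\label{eq:coercive}
F(\xi)\ge\frac\lambda2\|\xi\|^2-\Lambda\|\xi\|,\qquad
L^*(\zeta)\ge\frac{\|(|\zeta|-b')_+\|^2}{4\Lambda}.
\end{equation}
It also bounds every subgradient of $\ell_i$ at $u$ by $C(b_i'+|u|)$ in absolute value.

\subsection{The saddle point}
Intersect the two half-spaces with $\{\|\xi\|\le R\}$ and $\{L^*(\zeta)\le R\}$, respectively. The resulting sets are convex and weakly compact, so the minimax theorem gives a saddle point on them. Choose constants $\zeta_i^0\in\partial\ell_i(0)$. Then $L^*(\zeta^0)=0$, $\langle Z,\zeta^0\rangle=0$ and $\|\zeta^0\|\le\Lambda$. The inequality $\mathcal L(\xi^\star,\zeta^0)\le\mathcal L(0,\zeta^\star)$ gives
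\[
F(\xi^\star)+L^*(\zeta^\star)\le\kappa\Lambda\|\xi^\star\| .
\]
By \eqref{eq:coercive}, the quantities $\|\xi^\star\|$, $L^*(\zeta^\star)$ and $\|\zeta^\star\|$ are bounded by a constant independent of $R$. For large $R$ the added constraints are inactive, and convexity allows us to remove them.

The half-space constraint can also be removed in each variable separately. Indeed, replacing $\xi(Z)$ by $\xi(-Z)$ reverses the sign of $\langle Z,\xi\rangle$ and preserves $F(\xi)$ and $\|\xi\|$. The same holds for $\zeta$. Finally, $\mathcal L(\cdot,\zeta^\star)$ is $\lambda$-strongly convex, so $\xi^\star$ is unique.

Now consider square-integrable arrays $x,z$ on any probability space, together with arrays $h,g$ whose entries have law $\gamma$. Extend $\mathcal L$ to $x$ and $z$ by using $\E\langle h,x\rangle$ and $\E\langle g,z\rangle$ as the correlations with $Z$, and by using $L^2$ norms. By Jensen's inequality, replacing $x_j$ by $\E[x_j\mid h_j]$ does not increase $\mathcal L(x,\zeta^\star)$. Similarly, replacing $z_i$ by $\E[z_i\mid g_i]$ does not decrease $\mathcal L(\xi^\star,z)$. Hence $\xi^\star(h)=(\xi_j^\star(h_j))_j$ and $\zeta^\star(g)$ remain optimal on the larger space, and
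\begin{equation}\label{eq:saddle}
\mathcal L(x,\zeta^\star)\ge V+\frac\lambda2\,\E\|x-\xi^\star(h)\|^2,
\qquad \mathcal L(\xi^\star,z)\le V .
\end{equation}

\subsection{The lower bound}
By \eqref{eq:norm}, $\|\Phi\|_2\le C$ with probability tending to one. On this event, comparison with $x=0$ in \eqref{eq:program} gives $\|\hat x\|\le C$. Apply Theorem~\ref{thm:main} to $\hat x/\|\hat x\|$, using any unit input if $\hat x=0$. We obtain
\[
\bigl\|\Phi\hat x-\|\hat x\|g\bigr\|\le\kappa\langle h,\hat x\rangle+o_{\PP}(1).
\]

Let $B$ be any sequence of events with probabilities bounded away from zero, and fix $\delta>0$. By the pigeonhole principle, there are events $E\subset B$, also with probabilities bounded away from zero, on which the following holds. We have $\|\Phi\|_2\le C$ and $\|g\|,\|h\|\le2$, the error term above is at most $\delta$, and each of $\|\hat x\|$ and $\langle h,\hat x\rangle$ lies in a deterministic interval of length $\delta$.

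Write $\E_E$ for expectation given $E$. Given $E$, every frontal slice of $g$ or $h$ has relative entropy at most $\log(1/\PP(E))=O(1)$ with respect to the standard Gaussian law. Applying \eqref{eq:T2} to each slice gives arrays $g',h'$ that are slice-Gaussian given $E$ and satisfy $\E_E\|g-g'\|^2+\E_E\|h-h'\|^2\to0$. With $\alpha=(\E_E\|\hat x\|^2)^{1/2}$, it follows that
\[
\bigl(\E_E\|\Phi\hat x-\alpha g'\|^2\bigr)^{1/2}\le\kappa\,\E_E\langle h',\hat x\rangle+C\delta+o(1).
\]
Fenchel's inequality, the Cauchy--Schwarz inequality and \eqref{eq:saddle} now give
\begin{equation}\label{eq:lower}
\begin{aligned}
\E_E\hat V
&\ge\E_EF(\hat x)+\E_E\langle\zeta^\star(g'),\Phi\hat x\rangle-L^*(\zeta^\star)\\
&\ge\mathcal L(\hat x,\zeta^\star)-C\delta-o(1)\\
&\ge V+\frac\lambda2\,\E_E\|\hat x-\xi^\star(h')\|^2-C\delta-o(1).
\end{aligned}
\end{equation}
If $B=\{\hat V\le V-\varepsilon\}$ had probability bounded below along a subsequence, this would be a contradiction for small $\delta$. Thus $\hat V\ge V-o_{\PP}(1)$.

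\subsection{The upper bound}
The adjoint of $\Phi$ for the normalized inner products is $\kappa\Phi'$, where $\Phi'$ is the operator of the Gaussian $n_2\times n_1\times n_3$ tensor $\mathcal A^*$. The optimality conditions for \eqref{eq:program} provide $\hat z_i\in\partial\ell_i((\Phi\hat x)_i)$ such that
\[
\hat V=\min_x\bigl\{F(x)+\langle\kappa\Phi'\hat z,x\rangle\bigr\}-L^*(\hat z).
\]
The subgradient bound gives $\|\hat z\|\le C$ with probability tending to one. Apply Theorem~\ref{thm:main} to $-\Phi'$, whose ratio is $1/\kappa$. This gives new slice-Gaussian arrays $h,g$ with
\[
\bigl\|\kappa\Phi'\hat z+\kappa\|\hat z\|h\bigr\|\le\langle g,\hat z\rangle+o_{\PP}(1).
\]
Given $B$ and $\delta$, choose $E\subset B$ and $g',h'$ as before, now restricting $\|\hat z\|$ and $\langle g,\hat z\rangle$ to short intervals. Test the minimum at $x=\xi^\star(h')$. The Cauchy--Schwarz inequality and \eqref{eq:saddle} give
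\[
\E_E\hat V\le\mathcal L(\xi^\star,\hat z)+C\delta+o(1)\le V+C\delta+o(1).
\]
Taking $B=\{\hat V\ge V+\varepsilon\}$ shows that $\hat V-V\to0$ in probability.

\subsection{The minimizer}
Suppose that one of the other two differences in the theorem is at least $\varepsilon$, or at most $-\varepsilon$, on events whose probabilities are bounded below along a subsequence. Intersect these events with $\{\hat V\le V+\delta\}$ to obtain $B$. Then \eqref{eq:lower} gives
\[
\E_E\|\hat x-\xi^\star(h')\|^2\le C\delta+o(1).
\]
Given $E$, each entry of $h'$ has law $\gamma$. Therefore $(\E_E\|\hat x-x^0\|^2)^{1/2}$ is within $C\sqrt\delta+o(1)$ of $\|\xi^\star-x^0\|$. Likewise, $\E_E\avg_j\varphi_j(\hat x_j)$ is within $C\sqrt\delta+o(1)$ of $\avg_j\E\varphi_j(\xi_j^\star)$. For small $\delta$, this contradicts the choice of $B$. \qed

\end{document}
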